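# Proximal alternating hard thresholding with continuation restores locally sparse images from singular blurs, at nearly optimal sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the proximal alternating iterative hard thresholding (PAIHT) method does not say whether the iterates approach the true image, or how their speed depends on the image size. This paper studies both questions for circular convolution with a fixed, finitely supported kernel of nonzero sum whose transfer function has zeros. Sparsity is measured by the number of pixels in an $R\times R$ window that carry a nonzero high-pass wavelet frame coefficient. For large $R$, the largest sparsity that permits Lipschitz stable restoration, uniformly in the image size, is proved to be of order $R^2$ if the zero set contains no line, and of order $R$ otherwise. The PAIHT method reaches this limit up to a factor $\mathcal O(\log^6R)$ when it starts from zero, leaves the low-pass band unpenalized, and lowers its threshold geometrically to a level set by a known noise bound. Its error then decreases to a multiple of that bound, at a linear rate independent of the image size and of $R$. The usual least squares term suffices when the zeros are simple. Otherwise a fixed Fourier weight is inserted in it. No separation, sign or randomness condition is imposed on the coefficients.

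**Keywords:** Image deblurring; Hard thresholding; Tight wavelet frame; Uncertainty principle; Kakeya–Nikodym norm

## 1. Introduction

Suppose that an $N\times N$ image $x^\circ$ is observed through
$$b=\mathcal Ax^\circ+w,$$
where $\mathcal A$ is the circular convolution with a finitely supported kernel $a$ of nonzero sum, and $w$ is noise. Let $\mathcal D$ be an undecimated tight wavelet frame, so that $\mathcal D\mathcal D^\top=\mathcal I$. Yang, Shen and Liu [1], following [2], restore $x^\circ$ with the model
$$\min_{x,y}\ \frac12\|\mathcal Ax-b\|^2+\lambda\|y\|_0+\frac\eta2\|\mathcal D^\top x-y\|^2. \tag{1.1}$$
Their PAIHT method starts from $y^0=0$ and, with a constant proximal parameter $d$, computes
$$\begin{cases}x^{k+1}=\operatorname{argmin}_x\ \frac12\|\mathcal Ax-b\|^2+\frac\eta2\|\mathcal D^\top x-y^k\|^2,\\[2pt] y^{k+1}\in\operatorname{argmin}_y\ \lambda\|y\|_0+\frac\eta2\|y-\mathcal D^\top x^{k+1}\|^2+\frac d2\|y-y^k\|^2.\end{cases} \tag{1.2}$$
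They show that the iterates approach their limit at the rate $\mathcal O(1/\sqrt k)$ if $\mathcal A^\top\mathcal A$ is positive definite.

That result does not compare the limit with $x^\circ$, and its constant depends on $N$ and on the data. Moreover, the transfer functions of defocus, motion and averaging blurs typically vanish along curves. Then $\mathcal A$ has no inverse that is bounded uniformly in $N$, and we call the blur singular. This paper determines how sparse an image must be to survive such a blur, and shows that PAIHT nearly attains this limit.

Call a pixel an *edge pixel* if one of its high-pass frame coefficients is nonzero. Consider images with at most $s$ edge pixels in every $R\times R$ window, where $R$ is large and $N$ is arbitrary. Let $Z$ be the zero set of the transfer function. The admissible orders of $s$ are as follows.

| | $Z$ contains no line | $Z$ contains a line |
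|---|---|---|
| Largest $s$ with Lipschitz stability uniform in $N$ (Theorem 3.2) | $R^2$ | $R$ |
| $s$ for which PAIHT is proved to succeed (Theorem 3.1) | $R^2/\log^6R$ | $R/\log^6R$ |

In the second row, the low-pass band is not penalized, and $\lambda$ decreases geometrically until it reaches a level fixed by the noise bound. If the zeros are not simple, the data term also carries a Fourier weight. The first step of (1.2) is still solved by the fast Fourier transform. For simple zeros on a smooth curve of nonvanishing curvature, the amplification of bounded noise is also optimal up to logarithms (Proposition 3.1).

Other analyses of $l_0$-penalized hard thresholding, such as [3–5], concern convergence to some local minimizer. Guarantees for the true signal in deconvolution usually assume separated spikes [6], an identifiability criterion [7], small coherence [8], or a transfer function without zeros [9]. Local density conditions were used in one dimension by Donoho and Logan [10] and by Donoho [11]. A curve of zeros effectively removes about $R$ of the $R^2$ frequencies of a window, so the uncertainty principle of Donoho and Stark [12] suggests the limit $s\approx R$. A single edge crossing the window already exhausts this budget. Iosevich and Mayeli [13] showed that Fourier restriction estimates improve on [12] when suitable sets of frequencies of a finite group are missing. Their idea is the closest to ours. Here the kernel is fixed, the grid is arbitrary, and frequencies arbitrarily close to $Z$ must be controlled as well.

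The main difficulty is that ringing can focus. The iterates may therefore contain solid patches of false edges, and need not be sparse in $R\times R$ windows. We measure the error on long rectangles, where sparsity can be propagated. The resulting norm is a lattice version of the Kakeya–Nikodym norm of Bourgain [14] and Sogge [15]. Lemma 3.1 adapts their bilinear approach, with the Whitney decomposition of [16]. Lemma 3.3 uses the $L^4$ argument of Fefferman and Córdoba [17,18], the square function bound of [19], and a splitting into high and low frequencies as in [20]. Decreasing thresholds are a standard device, see [21].

Section 2 collects notation and properties of the zero set. Section 3.1 proves two estimates for the rectangle norm, and Section 3.2 applies them to PAIHT. Section 3.3 establishes the limits that apply to every method. Examples are given in Section 4, and conclusions in Section 5.

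## 2. Some preliminaries

Images are regarded as real $N$-periodic functions on $\mathbb Z^2$, and $\|x\|_{\rm rms}^2$ is the mean of $|x|^2$ over a period. Our estimates are proved for bounded functions on $\mathbb Z^2$, so $N$ never enters them.

We write $\hat u(\xi)=\sum_pu(p)e^{-ip\cdot\xi}$ for $\xi\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, and give $\mathbb T^2$ total measure one. The *spectrum* of $u$ is the support of $\hat u$. The convolution operator with smooth symbol $m$ is denoted by $\mathcal M_m$. A *line* is the image in $\mathbb T^2$ of a straight line.

**Assumption 2.1.** (i) The kernel $a$ is real and finitely supported, $\hat a(0)\ne0$, and $Z=\{\xi:\hat a(\xi)=0\}$ is nonempty.

(ii) $\mathcal D^\top x=(h_j*x)_{j=0}^J$, where the filters are real and finitely supported and $\sum_j|\hat h_j|^2=1$. Moreover $\hat h_0(0)=1$, and $|\hat h_0(\xi)|<1$ for $\xi\neq0$.

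This assumption is in force throughout. Part (ii) holds for the undecimated B-spline frames of [22] with any number of levels. If $Z$ were empty, $\mathcal A^{-1}$ would have a summable kernel and no sparsity would be needed. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the kernel and the frame.

Put $\mathcal D_0^\top x=h_0*x$ and $\mathcal D_1^\top x=(h_j*x)_{j\ge1}$, and define
$$E_\varepsilon(x)=\Big\{p:\max_{j\ge1}|(h_j*x)(p)|>\varepsilon\Big\}.$$
A *window* is a translate of $\{1,\dots,R\}^2$, where $R\geq3$ is an integer. An image is *$(s,R)$-sparse* if every window contains at most $s$ points of $E_0(x)$. The closed $r$-neighborhood of $Z$ is denoted by $Z_r$. The zeros are called *simple* if $|\hat a|\ge c\operatorname{dist}(\cdot,Z)$.

**Lemma 2.1.** The following statements hold.

1. $Z$ is a finite union of points and arcs. Up to an exchange of coordinates, each arc is the graph of a $C^1$ function $\gamma$ on a compact interval $I$, where $|I|\le1$, $|\gamma'|\le1$ and $\gamma'$ is monotone.
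2. If $Z$ contains no line, there is $q\ge1$ such that $|r-r'|^q\le C|\gamma'(r)-\gamma'(r')|$ on every arc.
3. There is $q'\geq1$ such that $|\hat a|\ge c\operatorname{dist}(\cdot,Z)^{q'}$.
4. For all $L\ge2$, each unit segment meets $Z_{2/L}$ in at most $C$ intervals. On that segment, $(1+L^2|\hat a|^2)^{-1}$ and the real and imaginary parts of $\hat a(1+L^2|\hat a|^2)^{-1}$ have at most $C$ intervals of monotonicity.

**Proof.** For bounded $\xi$, all these objects are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts from [23, Section 4].

- A definable planar set with empty interior is a finite union of points, vertical segments and graphs of definable functions.
- A definable function of one variable is piecewise $C^2$ and monotone.
- The members of a definable family have a uniformly bounded number of components.
- If $f,g$ are continuous and definable on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^q\le C|f|$ for some $q$. This is the Łojasiewicz inequality.

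The first two facts give item 1, since a bounded monotone derivative extends to the endpoints. The third gives item 4, and the fourth gives item 3. If $\gamma'$ is not injective, then $Z$ contains a segment, and hence a line by analyticity. Thus the fourth fact also gives item 2. $\square$

If $Z$ is a smooth curve of nonvanishing curvature, we take $q=1$. From now on, set
$$(W,L)=\begin{cases}(R,\ R^{q+1}),&\text{if $Z$ contains no line},\\ (1,\ R),&\text{otherwise}.\end{cases}\tag{2.1}$$
A *tube* is a closed $W\times L$ rectangle of any position and orientation. For bounded scalar or vector valued $u$, define the *tube norm* by
$$\|u\|_*^2=\sup_{T\text{ tube}}\ \frac1{WL}\sum_{p\in T\cap\mathbb Z^2}|u(p)|^2.$$
This norm is translation invariant and monotone in $|u|$. Counting lattice points and tiling the plane by tubes give
$$\|u\|_*\le3\|u\|_\infty,\qquad \|u\|_\infty\le L\|u\|_*,\qquad \|u\|_{\rm rms}\le\|u\|_*\quad(u\text{ periodic}). \tag{2.2}$$

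Let $\omega(\xi)=(1+L\operatorname{dist}(\xi,Z))^{-2}$. Both weights $\varpi=\omega$ and $\varpi=1$ satisfy
$$\varpi(\xi+\zeta)\le(1+L|\zeta|)^2\varpi(\xi). \tag{2.3}$$
For a smooth symbol $m$, let $[m]_\varpi$ be the least number $B$ such that $|\partial^\beta m|\le BL^{|\beta|}\varpi$ for $|\beta|\le2$ and the variation of $m$ on every unit segment is at most $B$. Then
$$[m]_1\le[m]_\omega,\qquad [mm']_\varpi\le C[m]_\varpi[m']_1. \tag{2.4}$$

We allow the data term $\frac12\langle\mathcal Q(\mathcal Ax-b),\mathcal Ax-b\rangle$, where $\mathcal Q$ is a convolution with smooth even symbol $\hat Q\ge0$. Put
$$\mathcal K=\eta(\mathcal A^\top\mathcal Q\mathcal A+\eta\mathcal I)^{-1},\qquad \mathcal G=\eta^{-1}\mathcal K\mathcal A^\top\mathcal Q,\qquad t=\frac\eta{\eta+d}.$$
Then $\mathcal G\mathcal A+\mathcal K=\mathcal I$. The symbols are denoted by $\hat K$ and $\hat G$, and $0<\hat K\le1$. With $\lambda=(\eta+d)\tau_{k+1}^2/2$ in step $k$ and no penalty on the low-pass band, (1.2) becomes
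$$\begin{cases}x^{k+1}=\mathcal Gb+\mathcal K\mathcal Dy^k,\\ y^{k+1}\in\mathcal H_{\tau_{k+1}}\big((1-t)y^k+t\,\mathcal D^\top x^{k+1}\big),\end{cases}\qquad y^0=0. \tag{2.5}$$
Here $\mathcal H_\tau$ deletes the high-pass entries of modulus less than $\tau$ and keeps all other entries. High-pass entries of modulus exactly $\tau$ may be kept or deleted.

**Lemma 2.2.** Let $\eta=L^{-2}$. There is a constant $\kappa_0\ge1$ such that $\mathcal Q$ can be chosen, depending only on $a$ and $L$, with
$$[\hat K]_\omega\le C,\qquad[\hat G]_1\le CL^{\kappa_0}.$$
If the zeros are simple, one can take $\mathcal Q=\mathcal I$ and $\kappa_0=1$.

**Proof.** Suppose that the zeros are simple and $\mathcal Q=\mathcal I$. Then $\hat K=\Phi(L\hat a)$ and $\hat G=L\Psi(L\hat a)$, where $\Phi(z)=(1+|z|^2)^{-1}$ and $\Psi(z)=\bar z\Phi(z)$. The derivatives of order at most two are $\mathcal O(\Phi)$ for $\Phi$ and bounded for $\Psi$. Also $\Phi(L\hat a)\le C\omega$. This gives the derivative bounds, and Lemma 2.1(4) gives the variation bounds.

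In general, let $\chi$ be the convolution of $1_{Z_{2/L}}$ with a standard even mollifier of radius $1/L$. Then $\chi=1$ on $Z_{1/L}$, $\chi=0$ outside $Z_{3/L}$, and $|\partial^\beta\chi|\le CL^{|\beta|}$ for $|\beta|\le2$. Since $\chi$ is an average of translates of $1_{Z_{2/L}}$, its variation on unit segments is bounded by Lemma 2.1(4). Set
$$m=L^{-2}+(1-L^{-2})\chi,\qquad \hat Q=\frac{\eta(1-m)}{m|\hat a|^2},$$
with $\hat Q=0$ on $Z_{1/L}$. Then $\hat K=m$, and $[m]_\omega\le C$ because $\omega\ge cL^{-2}$ everywhere and $\omega\geq1/16$ on $Z_{3/L}$. The symbol $\hat G=(1-m)/\hat a$ vanishes on $Z_{1/L}$. By Lemma 2.1(3), its $C^2$ norm is bounded by a constant times a fixed power of $L$. $\square$

We define $\kappa$ by $R^\kappa=L^{\kappa_0}$. It depends only on the kernel. For simple zeros on a smooth curve of nonvanishing curvature, $\kappa=2$.

## 3. Convergence analysis

### 3.1. Two estimates in the tube norm

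The first estimate says that a function whose support is sparse in every tube has little energy near $Z$.

**Lemma 3.1** (Uncertainty Principle). If a complex valued $f\in l_2(\mathbb Z^2)$ is supported in $F$, then
$$\int_{\mathbb T^2}\omega|\hat f|^2\le C\,\|1_F\|_*\,(\log L)\,\|f\|_2^2.$$

**Proof.** Put $\delta=1/L$ and $\alpha=\|1_F\|_*\le3$. For $\Omega\subset\mathbb T^2$, let $B(\Omega)$ be the best constant in
$$\sum_{p\in F}|v(p)|^2\le B(\Omega)\|v\|_2^2\qquad(\hat v=0\text{ outside }\Omega).$$
By duality, $\int_\Omega|\hat f|^2\le B(\Omega)\|f\|_2^2$. Translating $\Omega$ does not change $B(\Omega)$. We first estimate $B(\Omega)$ for
$$\Omega=\{\xi:\xi_1\in I,\ |\xi_2-\gamma(\xi_1)|\le\delta\}, \tag{3.1}$$
where $\gamma$ describes one of the arcs of Lemma 2.1.

Regard $\Omega$ as a subset of $\mathbb R^2$. Fourier inversion over $\Omega$ extends $v$ to $\mathbb R^2$, with $L^2$ norm equal to its $l_2$ norm. We also use the sampling bound $\sum_p|g(p)|^2\le C\|g\|_{L^2}^2$ for functions on $\mathbb R^2$ whose spectrum has bounded diameter. It follows by periodizing $\hat g$.

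*Step 1: localization.* Let $\theta_0$ be the power of two in $[W/L,2W/L)$. For a half-open dyadic interval $P$ of length $\theta\in[\theta_0,1]$, let $I_P=\{r\in I:\gamma'(r)\in P\}$. This is an interval, and we consider only those $P$ for which it is nonempty. Let $v_P$ be the part of $v$ with $\xi_1\in I_P$. For each $\theta$, we have $\sum_{|P|=\theta}\|v_P\|_2^2=\|v\|_2^2$. Extend $\gamma|_{I_P}$ affinely to a function $\gamma_P$ on $\mathbb R$ with slopes in $\overline P$.

Fix a Schwartz function $\varphi$ with $|\varphi|\ge1$ on $[0,1]^2$ and spectrum in $[-1,1]^2$. Given a slope $s_0\in[-1,1]$ and $n\in\mathbb Z^2$, put
$$\Xi(p)=\Big(\frac{p_1+s_0p_2}{\theta L},\frac{p_2}L\Big),\qquad U_n=\Xi^{-1}\big(n+[0,1)^2\big),\qquad\varphi_n=\varphi(\Xi(\cdot)-n).$$
The sets $U_n$ tile the plane, and $\sum_n|\varphi_n|^2\le C$. Since $\theta L\ge W$, each $U_n$ is covered by $C\theta L/W$ tubes. Hence
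$$|F\cap U_n|\le C\alpha^2\theta L^2. \tag{3.2}$$
The spectrum of $\varphi_n$ lies in $\{|\zeta_1|\le\delta/\theta,\ |\zeta_2-s_0\zeta_1|\le\delta\}$, and $\delta/\theta\le1/W$. If every point of $P$ is within $4\theta$ of $s_0$, the spectrum of $\varphi_nv_P$ therefore has bounded diameter and lies in
$$S_P=\{\xi:|\xi_2-\gamma_P(\xi_1)|\le6\delta\}.$$

*Step 2: separated slopes.* Write $P\sim P'$ if $P$ and $P'$ have the same length $\theta$ and disjoint closures, while their parents are adjacent. Their distance is then at least $\theta$, and their union has diameter at most $4\theta$. Take $s_0\in P\cap[-1,1]$.

For every $\zeta$, the derivative of $\gamma_P(r)-\gamma_{P'}(r-\zeta_1)$ has constant sign and modulus at least $\theta$. Thus $S_P\cap(S_{P'}+\zeta)$ has area at most $C\delta^2/\theta$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\|\varphi_nv_P\,\overline{\varphi_nv_{P'}}\|_{L^2}\le C\delta\theta^{-1/2}\|\varphi_nv_P\|_{L^2}\|\varphi_nv_{P'}\|_{L^2}.$$
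Apply the Cauchy–Schwarz inequality on $F\cap U_n$, and use (3.2) and the sampling bound. This yields
$$\sum_F|v_Pv_{P'}|\le C\alpha\sum_n\|\varphi_nv_P\|_{L^2}\|\varphi_nv_{P'}\|_{L^2}\le C\alpha\|v_P\|_2\|v_{P'}\|_2. \tag{3.3}$$

*Step 3: the finest scale.* Let $|P|=\theta_0$ and $s_0\in P\cap[-1,1]$. Then $|I_P|\le C/W$. This is trivial if $W=1$, and otherwise follows from Lemma 2.1(2) and $\theta_0<2R^{-q}$. The spectrum of $\varphi_nv_P$ thus has area at most $C/(WL)$, so $\|\varphi_nv_P\|_\infty^2\le C(WL)^{-1}\|\varphi_nv_P\|_{L^2}^2$. By (3.2),
$$\sum_F|v_P|^2\le C\alpha^2\|v_P\|_2^2. \tag{3.4}$$
The same argument, with $\gamma$ constant and $|I|=2\delta$, gives $B\le C\alpha^2$ for a square of side $2\delta$.

*Step 4: summation.* The function $|v|^2$ is the sum of $v_P\overline{v_{P'}}$ over the pairs $P\sim P'$ with length in $[\theta_0,1]$, and over the equal or adjacent pairs of length $\theta_0$. There are at most $C\log L$ scales, and each interval has boundedly many partners. Hence (3.3) and (3.4) give $B(\Omega)\le C\alpha\log L$ for the sets (3.1).

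Finally, $\omega\le4\sum_{0\le i\le C\log L}4^{-i}1_{Z_{2^i\delta}}$. The set $Z_{2^i\delta}$ is covered by $C2^i$ translates of the sets (3.1), together with $C4^i$ squares of side $2\delta$ around the endpoints and isolated points. Therefore
$$\int\omega|\hat f|^2\le C\sum_{0\le i\le C\log L}\big(2^{-i}\alpha\log L+\alpha^2\big)\|f\|_2^2\le C\alpha(\log L)\|f\|_2^2.\qquad\square$$

The next lemma converts this gain in total energy into a gain on each tube. This is what allows it to be iterated.

**Lemma 3.2** (Multiplier Bounds). For every smooth symbol $m$ and every bounded $u$,
$$\|\mathcal M_mu\|_*\le C[m]_1(\log L)\|u\|_*. \tag{3.5}$$
If $u$ is supported in $F$, then also
$$\|\mathcal M_mu\|_*\le C[m]_\omega(\log L)^{3/2}\|1_F\|_*^{1/2}\|u\|_*. \tag{3.6}$$

**Proof.** For (3.5), take $\varpi=1$, $F=\mathbb Z^2$ and $B=1$. For (3.6), take $\varpi=\omega$ and $B=C\|1_F\|_*\log L$. Modulation preserves supports, so Lemma 3.1 shows that in both cases
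$$\int\varpi(\xi-\zeta)|\hat f(\xi)|^2d\xi\le B\|f\|_2^2\qquad(\operatorname{supp}f\subset F,\ \zeta\in\mathbb R^2). \tag{3.7}$$
Normalize $[m]_\varpi=1$. Fix a tube $T$, and let $e$ be a unit vector along its short side.

*Step 1: a trace inequality.* Suppose that a symbol $\mu$ satisfies $\int_I|\mu|\le\ell$ on all unit segments $I$ parallel to $e$. We claim that
$$\sum_T|\mathcal M_\mu f|^2\le CW\ell\int|\mu||\hat f|^2\qquad(f\in l_2). \tag{3.8}$$
A scaled and shifted Fejér kernel gives a nonnegative majorant of $1_T$ of the form $\int_{|r|\le1/W}\phi(r)e^{ire\cdot p}dr$, with $|\phi|\le CW$. So the left side of (3.8) is at most
$$CW\int_{|r|\le1}\int|\mu(\xi)|\,|\mu(\xi+re)|\,|\hat f(\xi)|\,|\hat f(\xi+re)|\,d\xi\,dr.$$
Bound the product of the last two factors by half the sum of their squares, and integrate in $r$. This proves (3.8).

*Step 2: decomposition of the kernel.* Let $g$ be the kernel of $m$, which is summable. Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_0=\chi$ and $\chi_i(r)=\chi(2^{-i}r)-\chi(2^{1-i}r)$ for $i\ge1$. Define
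$$g_i(p)=g(p)\chi_i(|p|/L),\qquad g_{ij}(p)=g_i(p)\chi_j(p\cdot e/W),$$
and call their symbols $m_i$ and $m_{ij}$. Then $g=\sum_{i,j\ge0}g_{ij}$, and $g_{ij}=0$ unless $j\le i+2+\log_2L$.

The symbol $m_i$ is the convolution of $m$ with an $L^1$-normalized dilate of a Schwartz function, at scale $(2^iL)^{-1}$. For $i\ge1$, that function has vanishing moments. Taylor's formula and (2.3) give $|m_i|\le C4^{-i}\varpi$. The variation of $m_i$ on unit segments is at most $C$.

Similarly, $m_{ij}(\xi)=\int m_i(\xi-re)\psi_j(r)\,dr$, where
$$\int|\psi_j|\le C,\qquad\int|r||\psi_j(r)|\,dr\le\frac C{2^jW},\qquad\int\psi_j=0\quad(j\ge1).$$
On a unit segment $I$ parallel to $e$, the variation bound gives $\int_I|m_i(\cdot-re)-m_i|\le C|r|$. Hence $\int_I|m_{ij}|\le C/(2^jW)$ for $j\ge1$. Use (3.8) when $j\ge1$, and use $|m_{i0}|\le C$ when $j=0$. For $f\in l_2$ supported in $F$, we obtain
$$\sum_T|g_{ij}*f|^2\le C2^{-j}\int|m_{ij}||\hat f|^2\le C2^{-j}4^{-i}B\|f\|_2^2. \tag{3.9}$$
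The last inequality follows from (3.7) and $|m_{ij}(\xi)|\le C4^{-i}\int\varpi(\xi-re)|\psi_j(r)|\,dr$.

*Step 3: summation.* On $T$, the function $g_{ij}*u$ depends only on the restriction $f$ of $u$ to a rectangle covered by $C2^{i+j}$ tubes. Thus $\|f\|_2^2\le C2^{i+j}WL\|u\|_*^2$. By (3.9),
$$\Big(\frac1{WL}\sum_T|g*u|^2\Big)^{1/2}\le C\sqrt B\,\|u\|_*\sum_{i\ge0}(i+3+\log_2L)2^{-i/2}\le C\sqrt B(\log L)\|u\|_*.$$
Taking the supremum over $T$ finishes the proof. $\square$

### 3.2. Global convergence of the PAIHT method

By (2.1), the product $WR$ below equals $R^2$ if $Z$ contains no line, and equals $R$ otherwise.

**Theorem 3.1.** Under Assumption 2.1, there are $\rho\in(0,1)$ and positive constants $c_1,C_1,C,R_0$, depending only on the kernel and the frame, with the following property. Let $R\ge R_0$, $N\geq1$ and $\varepsilon\ge0$. Suppose that $\|x^\circ\|_\infty\le1$ and $\|w\|_\infty\le R^{-\kappa}\varepsilon$, and that every window contains at most
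$$c_1WR/\log^6R$$
points of $E_\varepsilon(x^\circ)$. Run (2.5) with $\eta$ and $\mathcal Q$ as in Lemma 2.2, with $0\le d\le\eta$, and with
$$\tau_k=C_1(\log R)^4\max\{\rho^k,\varepsilon\}.$$
Then, for all $k\ge1$,
$$\|x^k-x^\circ\|_{\rm rms}\le C(\log R)\max\{\rho^k,\varepsilon\},\qquad\|x^k-x^\circ\|_\infty\le CR^\kappa(\log R)\max\{\rho^k,\varepsilon\}.$$
In particular, $x^k$ converges linearly to $x^\circ$ when $\varepsilon=0$.

**Proof.** *Step 1: the error equation.* Write $y^k=(y_0^k,y_1^k)$ for the low-pass and high-pass parts, and put
$$e^k=x^k-x^\circ,\qquad u^k=y_1^k-\mathcal D_1^\top x^\circ,\qquad g^k=\mathcal D_0(y_0^k-\mathcal D_0^\top x^\circ).$$
Let $\mathcal B=\mathcal D_0\mathcal D_0^\top$, $\mathcal P=(1-t)\mathcal I+t\mathcal B\mathcal K$ and $f^k=\mathcal K\mathcal D_1u^k+\mathcal Gw$. Since $\mathcal G\mathcal A+\mathcal K=\mathcal I$ and $\mathcal D\mathcal D^\top=\mathcal I$, the scheme (2.5) gives
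$$e^{k+1}=\mathcal Kg^k+f^k,\qquad g^{k+1}=\mathcal Pg^k+t\mathcal Bf^k,\qquad g^0=-\mathcal Bx^\circ.$$
With $\mathcal S_0=\mathcal I$ and $\mathcal S_i=t\mathcal K\mathcal P^{i-1}\mathcal B$ for $i\geq1$, it follows that
$$e^{k+1}=-\mathcal K\mathcal P^k\mathcal Bx^\circ+\sum_{i=0}^k\mathcal S_i\big(\mathcal K\mathcal D_1u^{k-i}+\mathcal Gw\big). \tag{3.10}$$

There is $b_0\in(0,1)$ with $|\hat h_0|^2\le b_0$ on a fixed neighborhood of $Z$. Outside that neighborhood, $\hat K\le CL^{-2}$. Hence $|\hat h_0|^2\hat K\le b_0$ everywhere if $R_0$ is large. Since $t\ge1/2$, the symbol $\hat P$ of $\mathcal P$ takes values in $[0,\rho_0]$, where $\rho_0=(1+b_0)/2$. Also $[\hat P]_1\le C$, so the chain rule gives $[\hat P^i]_1\le C(i+1)^2\rho_0^i$.

Fix $\rho_0<\rho_1<\rho<1$ with $\rho\ge3/4$. By (2.4) and Lemma 2.2, the symbols $\hat S_i$ of $\mathcal S_i$ satisfy
$$[\hat S_i\hat K\overline{\hat h_j}]_\omega\le C\rho_1^i,\qquad[\hat S_i\hat G]_1\le CR^\kappa\rho_1^i,\qquad\text{and}\qquad[\hat K\hat P^k|\hat h_0|^2]_1\le C\rho_1^k. \tag{3.11}$$

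*Step 2: the induction hypothesis.* Put $E=E_\varepsilon(x^\circ)$ and
$$\Lambda=\log R,\qquad \varepsilon_k=\max\{\rho^k,\varepsilon\},\qquad\Theta=3(2+\sqrt J),\qquad\nu=c_0\Lambda^{-3}.$$
We will choose $c_0$ small, and then $C_1$ large and $c_1$ small. The constants $C$ in Steps 2–4 do not depend on these three choices. Note that
$$\log L\le C\Lambda,\qquad\nu\tau_k=c_0C_1\Lambda\varepsilon_k,\qquad\tau_{k-i}\le\rho^{-i-1}\tau_{k+1}.$$
A tube is covered by $CL/R$ windows. Therefore $\|1_E\|_*^2\le Cc_1\Lambda^{-6}\le\nu^2$ for small $c_1$.

We prove that for each $k$ there is a set $F_k$ such that
$$\|u^k\|_*\le\Theta\nu\tau_k,\qquad\|1_{F_k}\|_*\le(1+2\Theta)\nu,\qquad|u^k|\le\sqrt J\,\varepsilon\ \text{ outside }F_k. \tag{3.12}$$
For $k=0$ we have $u^0=-\mathcal D_1^\top x^\circ$, so (3.12) holds with $F_0=E$ when $c_0C_1$ is large. Assume that it holds for the indices $0,\dots,k$.

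*Step 3: deconvolution.* Split each $u^{k-i}$ in (3.10) into its parts on and off $F_{k-i}$. Apply (3.6) to the first part, and apply (3.5) to all the other terms. By (2.2) and (3.11),
$$\begin{aligned}\|e^{k+1}\|_*&\le C\Lambda(\rho_1^k+\varepsilon)+C\Lambda^{3/2}\nu^{1/2}\sum_{i=0}^k\rho_1^i\,\nu\tau_{k-i}\\&\le C\big((c_0C_1)^{-1}+c_0^{1/2}\big)\nu\tau_{k+1}.\end{aligned}$$
The operator $\mathcal D_1^\top$ is bounded in the tube norm, since the filters are finite. For small $c_0$ and large $c_0C_1$, we get
$$\|e^{k+1}\|_*\le\nu\tau_{k+1},\qquad\|\mathcal D_1^\top e^{k+1}\|_*\le\nu\tau_{k+1}. \tag{3.13}$$

*Step 4: thresholding.* Write $\tau=\tau_{k+1}$. The high-pass input of $\mathcal H_\tau$ is $\mathcal D_1^\top x^\circ+v$, where $v=(1-t)u^k+t\mathcal D_1^\top e^{k+1}$. Since $1-t\le1/2$ and $\rho\ge3/4$,
$$\|v\|_*\le\big(\tfrac23\Theta+1\big)\nu\tau\le\Theta\nu\tau.$$
If an entry is kept, its error is the corresponding entry $v_j(p)$ of $v$. If it is deleted, its error has the modulus of the true coefficient. That modulus is at most $|v_j(p)|+\tau$, and it is at most $\varepsilon$ when $p\notin E$. Thus
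$$|u^{k+1}|\le|v|+\sqrt J\,(\tau1_E+\varepsilon).$$
For large $C_1$ we have $3\sqrt J\varepsilon\le\nu\tau$ and $\varepsilon\le\tau/2$. Consequently
$$\|u^{k+1}\|_*\le\big(\tfrac23\Theta+2+\sqrt J\big)\nu\tau=\Theta\nu\tau.$$
Let $F_{k+1}=E\cup\{p:|v(p)|\ge\tau/2\}$. Then
$$\|1_{F_{k+1}}\|_*\le\nu+2\|v\|_*/\tau\le(1+2\Theta)\nu.$$
Outside $F_{k+1}$, every high-pass input has modulus less than $\tau$ and is deleted. Hence $|u^{k+1}|\le\sqrt J\varepsilon$ there. This proves (3.12) for $k+1$.

So (3.13) holds for every $k$, and the theorem follows from (2.2) and $L\le R^\kappa$. $\square$

A curve contributes only $\mathcal O(R)$ edge pixels to a window. This gives the following consequence.

**Corollary 3.1.** Suppose that $Z$ contains no line. Let $f:\mathbb R^2\to[-1,1]$ be $\mathbb Z^2$-periodic. Let $\Gamma$ be a periodic set formed by finitely many Lipschitz graphs per period, and suppose that $f$ is Lipschitz, with a fixed constant, on all segments that avoid $\Gamma$. Let $x^\circ(p)=f(p/N)$, and let $w$ be white Gaussian noise with variance $\sigma^2$.

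There are $R$, $C'$ and $C''$, depending only on $f$, the kernel and the frame, such that the following holds for all $N\ge R$. With probability at least $1-2N^{-2}$, the scheme of Theorem 3.1 with $\varepsilon=C'(\sigma\sqrt{\log N}+1/N)$ satisfies
$$\|x^k-x^\circ\|_\infty\le C''\big(\rho^k+\sigma\sqrt{\log N}+1/N\big)\qquad\text{for all }k\ge1.$$

**Proof.** The high-pass filters have sum zero. So the high-pass coefficients are $\mathcal O(1/N)$ except within a bounded distance of $N\Gamma$. For $N\ge R$, a window contains $\mathcal O(R)$ exceptional pixels. Fix $R\geq R_0$ so large that this is at most $c_1R^2/\log^6R$. By a union bound, $\|w\|_\infty\le\sigma\sqrt{8\log N}$ with the stated probability. Theorem 3.1 now applies for large $C'$. $\square$

### 3.3. The limit of stable restoration

Let $s^*(R)$ be the largest integer $s\le R^2$ for which there is a constant $M$, independent of $N$, such that
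$$\|x-x'\|_\infty\le M\|\mathcal Ax-\mathcal Ax'\|_\infty \tag{3.14}$$
for all $N$ and all $(s,R)$-sparse $N$-periodic images $x,x'$. Inequality (3.14) holds exactly when some method, of any computational cost, restores all such images with sup-norm error at most a fixed multiple of a given bound on $\|w\|_\infty$. For sufficiency, return any sparse image consistent with the data. For necessity, note that the datum $\mathcal Ax$ can arise from both $x$ and $x'$.

**Lemma 3.3** (Density of Null Vectors). Let $u\ne0$ be bounded on $\mathbb Z^2$ with $a*u=0$. Then some window contains at least $cR$ points of $\operatorname{supp}u$. If $Z$ contains no line, some window contains at least $cR^2$ such points.

**Proof.** Let $r_0$ be the lexicographically largest point of $\operatorname{supp}a$. If $u(p)\ne0$, the equation $(a*u)(p+r_0)=0$ gives $r\in\operatorname{supp}a\setminus\{r_0\}$ with $u(p+r_0-r)\ne0$. This new point is lexicographically larger than $p$, and lies at bounded distance from it. Iterating proves the first claim. Now suppose that $Z$ contains no line.

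*Step 1: differences of zeros.* There are a finite set $\Sigma\subset\mathbb T^2$ and an integer $n_0$, depending only on $a$, such that
$$\#\big(Z\cap(Z+\zeta)\big)\le n_0\qquad(\zeta\notin\Sigma). \tag{3.15}$$
To see this, write $\hat a$, up to a monomial, as a polynomial in $(e^{-i\xi_1},e^{-i\xi_2})$. Let $Z^{(i)}$ be the nonempty zero sets in $\mathbb T^2$ of its irreducible complex factors. A translation of $\xi$ preserves irreducibility and degree. By Bézout's theorem, $Z^{(i)}\cap(Z^{(j)}+\zeta)$ has boundedly many points unless $Z^{(i)}=Z^{(j)}+\zeta$.

The values of $\zeta$ for which this equality holds, if any, form a coset of the stabilizer of $Z^{(j)}$. This stabilizer is a closed subgroup of $\mathbb T^2$. If it were infinite it would contain a line, and so would $Z^{(j)}$. This proves (3.15).

*Step 2: a fourth moment inequality.* Put $\phi_R(p)=R^{-2}(1+|p|/R)^{-3}$. We show that for each $R$ there is $\delta>0$ such that every $v\in l_2$ with spectrum in $Z_\delta$ satisfies
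$$\|v\|_4^4\le C\,\big\||v|^2*\phi_R\big\|_2^2, \tag{3.16}$$
where $C$ does not depend on $R$.

Take a smooth partition of unity $\{\chi_\theta\}$ on $\mathbb T^2$, indexed by the grid $(2\pi/R)\mathbb Z^2$ modulo $2\pi$. Choose it to consist of translates of one rescaled bump, so that each point lies in at most nine supports. The kernel of $\chi_\theta$ is $g(r)e^{i\theta\cdot r}$, where $|g|\le C\phi_R$. Let $v_\theta=\mathcal M_{\chi_\theta}v$. Parseval's identity on $(\mathbb Z/R\mathbb Z)^2$ gives
$$\sum_\theta|v_\theta(p)|^2=R^2\sum_{n\bmod R}\Big|\sum_{r\equiv n}g(r)v(p-r)\Big|^2\le C(|v|^2*\phi_R)(p). \tag{3.17}$$
The last step uses the Cauchy–Schwarz inequality and $\sum_{r\equiv n}|g(r)|\le CR^{-2}$.

Let $U$ be the open $1/R$-neighborhood of $\Sigma$, and put $Y_\theta=Z_\delta\cap\operatorname{supp}\chi_\theta$. For $\delta=0$, (3.15) shows that each $\zeta\notin U$ belongs to at most $81n_0$ of the sets $Y_\theta-Y_{\theta'}$. The same is true for small $\delta>0$. Otherwise a fixed collection of $81n_0+1$ of these sets would have a common point outside $U$ along a sequence $\delta\to0$, and compactness would contradict the case $\delta=0$.

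Now $|v|^2=\sum_{\theta,\theta'}v_\theta\overline{v_{\theta'}}$, and each term has spectrum in $Y_\theta-Y_{\theta'}$. Hence
$$\int_{\mathbb T^2\setminus U}\big|\widehat{|v|^2}\big|^2\le81n_0\sum_{\theta,\theta'}\|v_\theta\overline{v_{\theta'}}\|_2^2=81n_0\Big\|\sum_\theta|v_\theta|^2\Big\|_2^2.$$
By (3.17), this is bounded by the right side of (3.16).

For each $\zeta\in\Sigma$, take a bump that equals one within distance $1/R$ of $\zeta$ and whose kernel is bounded by $C\phi_R$. Since $|v|^2\ge0$, the integral over that disc is also at most $C\||v|^2*\phi_R\|_2^2$. This proves (3.16).

*Step 3: conclusion.* Suppose that every window contains at most $s$ points of $S=\operatorname{supp}u$. We may assume $u(0)\ne0$. The distribution $\hat u$ is supported in $Z$, because $\hat a\hat u=0$. Let $\varphi$ be a Schwartz function with $\varphi(0)=1$ and spectrum in the unit disc. Then $v(p)=u(p)\varphi(\delta p)$ is a nonzero element of $l_2$, supported in $S$, with spectrum in $Z_\delta$. By the Cauchy–Schwarz inequality,
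$$(|v|^2*\phi_R)^2\le(1_S*\phi_R)(|v|^4*\phi_R)\le CsR^{-2}\,(|v|^4*\phi_R).$$
Summing over $\mathbb Z^2$ and using (3.16) gives $\|v\|_4^4\le CsR^{-2}\|v\|_4^4$. Thus $s\ge cR^2$. $\square$

**Theorem 3.2.** Under Assumption 2.1, the following statements hold for all sufficiently large $R$.

1. If $Z$ contains no line, then $cR^2\le s^*(R)\le R^2$.
2. If $Z$ contains a line, then $cR\le s^*(R)\le CR$.

**Proof.** The lower bounds use limits of translates, a classical argument of Beurling. Suppose that (3.14) fails for a given $s$ and every $M$. After scaling and translating, there are differences $v_n$ of $(s,R)$-sparse images with $|v_n(0)|=\|v_n\|_\infty=1$ and $\|a*v_n\|_\infty\to0$. A subsequence converges pointwise to a bounded $v\ne0$ with $a*v=0$. Every window contains at most $2s$ points of $E_0(v)$.

The symbol $|\hat a|^2+\sum_{j\ge1}|\hat h_j|^2$ is strictly positive, so its convolution operator is invertible on bounded functions. Hence $u=h_j*v\ne0$ for some $j\ge1$. This $u$ is a bounded null vector with at most $2s$ nonzero entries per window. Lemma 3.3 gives $2s\ge cR$, and $2s\ge cR^2$ if $Z$ contains no line. Both lower bounds follow.

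Suppose now that $Z$ contains a line. A line of irrational direction is dense in $\mathbb T^2$, and $\hat a\not\equiv0$. So the line has the form $\{\xi:p_0\cdot\xi\equiv\theta \pmod{2\pi}\}$ with $p_0\in\mathbb Z^2$ primitive. Let $u(np_0)=\cos(n\theta)$ for $n\in\mathbb Z$, and let $u=0$ elsewhere. Then $\hat u$ is a measure carried by this line and its negative. Both lie in $Z$, so $a*u=0$.

Put $u_\ell(p)=u(p)(1-|p|/\ell)_+$. Then $\|u_\ell\|_\infty=1$ and $\|a*u_\ell\|_\infty\le C/\ell$. The edge pixels of $u_\ell$ lie within a bounded distance of one segment. Its $N$-periodization is therefore $(CR,R)$-sparse for large $N$. Comparing it with the zero image and letting $\ell\to\infty$ shows that (3.14) fails for $s\ge CR$. $\square$

We finally show that the noise amplification in Theorem 3.1 is nearly optimal when $\kappa=2$ and $Z$ contains an arc.

**Proposition 3.1.** Suppose that $Z$ contains an arc and that $CR\le s\le R^2$. For all large $N$, there is an $(s,R)$-sparse $N$-periodic image $x$ with
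$$\|x\|_\infty\le1,\qquad\|x\|_{\rm rms}\ge c\sqrt s/R,\qquad\|\mathcal Ax\|_\infty\le C(R/s)^2.$$

**Proof.** Let $\xi^0$ be a point of the arc and $e$ a unit tangent there. Then $\hat a(\xi^0)=e\cdot\nabla\hat a(\xi^0)=0$. Put $\ell=c_2s/R$ with $c_2$ small. We may assume $4\le\ell\le R/4$. Choose an $R$-periodic function $f:\mathbb R\to[0,1]$, supported in $[-\ell,\ell]+R\mathbb Z$, such that $f=1$ on $[-\ell/2,\ell/2]$ and $|f''|\le C\ell^{-2}$.

Let $v(p)=e^{i\xi^0\cdot p}f(e\cdot p)$. In the Taylor expansion of $a*v$, the terms with $f$ and $f'$ vanish. Hence $\|a*v\|_\infty\le C\ell^{-2}$. A window contains at most $C\ell R\le s$ pixels within filter range of $\operatorname{supp}v$. Also $|v|=1$ on a set of density at least $c\ell/R$.

Multiply $v$ by $\psi(p/N)$, where $\psi$ is a smooth cutoff that equals one on $[-1/8,1/8]^2$ and is supported in $[-1/4,1/4]^2$. Then periodize. This adds $\mathcal O(1/N)$ to $\|a*v\|_\infty$. Either the real or the imaginary part has the required properties. $\square$

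The datum $b=0$ arises from the zero image, and also from $x$ with noise at most $C(R/s)^2$. For $s$ of order $R^2/\log^6R$, every method therefore has worst-case rms error at least $cR^2/\log^{15}R$ times this noise bound. When $\kappa=2$, Theorem 3.1 gives the factor $CR^2\log R$ for PAIHT.

## 4. Examples of blur kernels

**A digital disk.** The average over the five pixels of the disk of radius one has
$$\hat a(\xi)=(1+2\cos\xi_1+2\cos\xi_2)/5.$$
It vanishes at $(2\pi/3,\pi/2)$, so $\mathcal A$ is not invertible when $12$ divides $N$. The critical values of $\cos\xi_1+\cos\xi_2$ are $0$ and $\pm2$. Hence $Z$ is a smooth curve and the zeros are simple. Its curvature is a nonzero multiple of $(\cos\xi_1+\cos\xi_2)(1-\cos\xi_1\cos\xi_2)$, which does not vanish on $Z$. Theorem 3.1 applies with $\mathcal Q=\mathcal I$, $\eta=R^{-4}$ and $\kappa=2$, and allows $c_1R^2/\log^6R$ edge pixels per window.

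**Typical symmetric kernels.** Suppose that $a(-p)=a(p)$ and that the support is not collinear. For all but finitely many values of the central entry $a(0)$, any zeros are simple and $Z$ contains no line.

Indeed, changing $a(0)$ adds a constant to the real analytic function $\hat a$, which has finitely many critical values. It remains to see that $\hat a$ is constant on only finitely many lines. Such a line has the form $\{p_0\cdot\xi\equiv\theta\}$ with $p_0$ primitive, and
$$\sum_na(r+np_0)e^{-in\theta}=0\qquad\text{for every }r\notin\mathbb Zp_0.$$
Take such an $r$ in the support. The sum must have at least two nonzero terms, so $p_0$ is parallel to a difference of support points. For each of these finitely many $p_0$, the equation leaves finitely many $\theta$ modulo $2\pi$.

**Box kernels.** The transfer functions of the horizontal motion blur of length $9$ and of the $9\times9$ average both vanish on the line $\xi_1=2\pi/9$. Hence $s^*(R)$ has order $R$. The first kernel has simple zeros. The second does not, because its zero lines cross, and Theorem 3.1 then uses the weight $\mathcal Q$. The obstruction in Theorem 3.2 is a thin textured stripe, so it does not exclude the restoration of narrower image classes.

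## 5. Conclusions

For a singular, finitely supported blur of nonzero sum, the order of the local sparsity that permits stable restoration is decided by whether the zero set of the transfer function contains a line. PAIHT with decreasing thresholds attains this order up to a factor $\mathcal O(\log^6R)$, from zero initialization and at a linear rate independent of the image size.

The analysis does not cover a threshold that is fixed from the start, a penalized low-pass band, or an unweighted data term when the zeros are not simple. The constants have not been estimated, so no claim is made about the window sizes needed in practice. Whether the logarithmic loss is necessary for PAIHT remains open.
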